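\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\G}{\mathbf{G}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\pd}{p_{\mathrm{data}}}
\newcommand{\qd}{q_{\mathrm{data}}}
\newcommand{\pr}{p_{\mathrm{ref}}}
\newcommand{\pn}{p_{\mathrm{noise}}}
\DeclareMathOperator{\dist}{dist}

\begin{document}
\title{Riemannian AmbientFlow with Reference Data: Sharp Recoverability and the Number of Measurements It Requires}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Riemannian AmbientFlow learns a generative model and a data manifold from noisy linear measurements. Its recoverability theorem bounds the Wasserstein error by $2(1+\kappa)\omega$, where $\omega$ is the tolerated distance to the manifold and $\kappa$ is a restricted condition number of the forward operator. The theorem assumes, however, that the learned manifold already fits the clean data, which the measurements cannot ensure. In this work, we remove this assumption by using $n$ clean reference samples. For $k$-dimensional decoders of smoothness $s<k$ and light-tailed data, we obtain the error $(1+\gamma)\kappa\omega+O(\kappa n^{-s/k})$ for every $\gamma>0$, for any noise density, and with constants free of the ambient dimension. For a single Gaussian operator we also remove the restricted isometry assumption and the factor $\kappa$: the error is $O(\omega+n^{-s/k})$ with $k+2$ measurements per signal, and at most a logarithm larger with $k+1$. We further show that the leading constant, the rates, and the threshold $k+1$ are optimal. Under the original assumptions, without reference data, we improve the bound to $2\kappa\omega$ and show that this is sharp.
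\end{abstract}

\section{Introduction}

In many imaging problems the signals of interest are seen only through a fixed, lossy instrument. One observes $y=\A x+\mathbf n$, where $x\sim\pd$ lies in $\R^d$ and $\A\in\R^{m\times d}$ has a null space, and would like to learn $\pd$. This is possible only if the signals have structure.

Diepeveen and Leong \cite{DL} take this structure to be a low-dimensional manifold. Their method, Riemannian AmbientFlow, fits a normalizing flow $p_\theta$ to the measurement distribution while keeping it within mean distance $\omega$ of a learned manifold. Their main result \cite[Thm.~3]{DL} states that a minimizer satisfies
\begin{equation}\label{eq:old}
W_1(p_{\hat\theta},\pd)\le 2(1+\kappa)\,\omega,\qquad \kappa=\frac{\|\A\|}{\sqrt{1-\delta}}.
\end{equation}
In addition to realizability of $\pd$, it requires that
\begin{itemize}
\item[(H1)] $\A$ has the restricted isometry property (RIP) with constant $\delta$ on the learned manifold;
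\item[(H2)] $\pd$ satisfies the constraint for the \emph{learned} manifold, and so lies within $\omega$ of it on average;
\item[(H3)] the characteristic function of the noise has full support.
\end{itemize}

As the authors point out, nothing in the optimization problem enforces (H2), which amounts to assuming that the manifold has been learned correctly. In their experiments, a few clean samples are what keeps the model from drifting along the null space, but these samples play no part in the theorem. Condition (H1) is costly too. Injectivity on a $k$-dimensional manifold generally takes more than $2k$ measurements, and for Gaussian operators $\kappa$ is at least of order $\sqrt{d/m}$.

These observations lead to the question we study:
\begin{center}
\textit{How many clean samples, and how many measurements per corrupted sample, are needed to recover a distribution near an unknown manifold?}
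\end{center}

As in \cite{DL}, we work mainly with the exact measurement distribution. We assume exponential tails and bi-Lipschitz decoders of dimension at most $k$ with $s$ bounded derivatives. Stated for $s<k$ and $k\ge3$, our contributions are the following.
\begin{enumerate}
\item Under the hypotheses of \cite{DL}, we improve \eqref{eq:old} to $2\kappa\omega$. This constant is sharp, and no bound holds if (H2) is simply dropped (Proposition~\ref{prop:sharp}).
\item We remove (H2) and (H3) by using $n$ clean samples to choose among the minimizers (Theorem~\ref{thm:main}). The expected error is at most $(2+\gamma)\kappa\omega+O(\kappa n^{-s/k})$, and a correction step lowers the first term to $(1+\gamma)\kappa\omega$. The clean samples alone give only the rate $n^{-1/k}$. The result extends to misspecified models and finitely many measurements (Corollary~\ref{cor:finite}).
\item For a Gaussian operator we also remove (H1) and the factor $\kappa$. The error is $O(\omega+n^{-s/k})$ once $m\ge k+2$, and at most a logarithm larger for $m=k+1$ (Theorem~\ref{thm:gauss}).
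\item We prove matching lower bounds for all estimators (Theorem~\ref{thm:minimax}). In particular, the term $\kappa\omega$ has the exact minimax constant, and for $m\le k$ even unlimited corrupted data do not improve on the rate $n^{-1/k}$.
\end{enumerate}

\subsection{Related Work}

\paragraph{Ambient Distribution Learning}
Generative models have been trained on corrupted data using GANs \cite{BPD}, flows \cite{KDBA}, and diffusions \cite{Daras}. The bound \eqref{eq:old} extends \cite[Thm.~3.2]{KDBA}, where the model set consists of sparse vectors and is known in advance. It is known that one incomplete operator cannot identify an unknown model set, and that several operators or a group invariance can \cite{TCD}. The benefit of a few clean samples has been studied for Gaussian noise in \cite{DCD}. For non-injective corruptions, Lu, Yu and Lo \cite{LYL} use them to select one of the distributions consistent with the measurements, through an information projection. Our selection rule follows the same idea but acts on the manifold. We are not aware of earlier minimax rates for this problem.

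\paragraph{Manifold Fitting}
Fefferman, Mitter and Narayanan \cite{FMN} prove dimension-free additive generalization bounds for manifold fitting. We take from them the idea of using a random projection in the analysis. We need a multiplicative bound instead, since an additive one loses the rate. The exponent $s/k$ is familiar from manifold estimation under density lower bounds \cite{AL} and from noiseless regression \cite{KK}. Entropy integrals without a square root, like the one in Lemma~\ref{lem:levels}, occur in realizable online regression \cite{DMM}.

\paragraph{Instance Optimal Decoding}
A lower RIP yields stable decoders for general known model sets \cite{BDPPG}, and Kirszbraun's theorem has been used to build Lipschitz decoders in \cite{WV,CDPW}. The passage from $1+\kappa$ to $\kappa$ has a linear precedent in Galerkin theory \cite{XZ}. Lemma~\ref{lem:gauss} is a form of instance optimality in probability \cite{CDD}, and its proof adapts the argument of Indyk and Naor \cite{IN}. That $k+1$ generic measurements determine almost every point of a known $k$-dimensional set is also established; see \cite{WV,BGS}.

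\section{Preliminaries}

We write $\|\cdot\|$ for the Euclidean and operator norms, $B(x,r)$ for closed balls, and $W_1$ for the Wasserstein-1 distance. For a closed set $\M$ and a distribution $p$, let
\[
\ell_\M(x):=\dist(x,\M),\qquad e(p,\M):=\E_{x\sim p}\,\ell_\M(x).
\]

\subsection{Riemannian AmbientFlow}

\paragraph{Flows and Autoencoders}
We recall the construction of \cite{DL}. A diffeomorphism $\varphi_\theta$ of $\R^d$ with constant Jacobian determinant defines the prior $p_\theta:=(\varphi_\theta^{-1})_\sharp\mathcal N(0,\mathbf I)$. A second diffeomorphism $\varphi_\zeta$ defines a Riemannian Autoencoder (RAE)
\[
E_\zeta(x):=\mathbf U^\top\mathbf J\varphi_\zeta(x),\qquad D_\zeta(u):=\varphi_\zeta^{-1}(\mathbf J^{-1}\mathbf Uu),\qquad \M_\zeta:=\operatorname{range}(D_\zeta).
\]
Here $\mathbf J$ is the Jacobian of $\varphi_\zeta^{-1}$ at $0$. The matrix $\mathbf U$ holds the fewest leading left singular vectors of $\mathbf J$ for which the discarded squared singular values sum to at most $\varepsilon\|\mathbf J\|_F^2$, with $\varepsilon\in(0,1)$ fixed.

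\paragraph{The Optimization Problem}
Let $\A\ne0$, and let the noise be independent of $x$ with density $\pn$, so that $y$ has density $\qd=\A_\sharp\pd*\pn$. Given a posterior model $p_\eta$, the variational lower bound is
\[
\mathcal L_{\mathrm{VLB}}(\theta,\eta):=\E_{y\sim\qd}\,\E_{z_1,\dots,z_K\sim p_\eta(\cdot|y)}\log\frac1K\sum_{i=1}^K\frac{p_\theta(z_i)\,\pn(y-\A z_i)}{p_\eta(z_i|y)}.
\]
Riemannian AmbientFlow is the problem
\begin{equation}\label{eq:problem}
\inf_{\theta,\eta,\zeta}-\mathcal L_{\mathrm{VLB}}(\theta,\eta)\quad\text{s.t.}\quad
\E_{x\sim p_\theta}\Bigl[\|D_\zeta(E_\zeta(x))-x\|+\|\varphi_\zeta(\varphi_\theta^{-1}(x))-x\|\Bigr]\le\omega .
\end{equation}
Feasibility implies $e(p_\theta,\M_\zeta)\le\omega$. We call \eqref{eq:problem} \emph{realizable} if $\E\log\qd(y)$ is finite and some feasible triple $(\theta_*,\eta_*,\zeta_*)$ has $p_{\theta_*}=\pd$ and $p_{\eta_*}$ equal to the true posterior. This asks the data to be near \emph{some} manifold of the model. In contrast, (H2) asks that $(\theta_*,\eta_*,\hat\zeta)$ be feasible for the $\hat\zeta$ returned by the optimization.

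\subsection{Regularity and Measurement Conditions}

Fix integers $k,s\ge1$ and a number $L\ge2$. Throughout, $c,C>0$ depend only on $(k,s,L)$, and $C_\gamma$ may also depend on $\gamma\in(0,1)$. None of them depends on $d$, $m$, $\A$, $\omega$, or $n$.

\begin{definition}[Regular manifolds and light tails]\label{def:reg}
The class $\mathfrak M$ consists of the ranges of maps $D:\R^{k'}\to\R^d$, $1\le k'\le k$, such that $\|D(0)\|\le L$,
\[
L^{-1}\|u-v\|\le\|D(u)-D(v)\|\le L\|u-v\|\quad\text{for all }u,v,
\]
and all partial derivatives of $D$ of order at most $s-1$ exist and are $L$-Lipschitz. A distribution $p$ is \emph{light-tailed} if $\E_{x\sim p}\,e^{\|x\|/L}\le2$.
\end{definition}

For $s=2$ this is the decoder regularity established in \cite[Prop.~2]{DL} for $\tanh$ coupling networks. All derivatives of $\tanh$ are bounded, so such networks with weights in a compact set are covered for every $s$, with a suitable $L$. Sets in $\mathfrak M$ are closed. If $D(u)$ is a nearest point to $x$, then comparison with $D(0)$ gives
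\begin{equation}\label{eq:nearest}
\ell_\M(x)\le\|x\|+L,\qquad \|u\|\le2L(\|x\|+L).
\end{equation}

\begin{definition}[Restricted condition number]
For $\M\subset\R^d$, set
\[
\kappa(\M):=\|\A\|\sup_{z\ne z'\in\M}\frac{\|z-z'\|}{\|\A(z-z')\|}\in[1,\infty].
\]
\end{definition}

The RIP with constant $\delta$ says that $\|\A(z-z')\|^2/\|z-z'\|^2\in[1-\delta,1+\delta]$ on $\M$. Its lower half gives $\kappa(\M)\le\|\A\|/\sqrt{1-\delta}$.

\paragraph{Reference Data}
We observe independent clean samples $x^1,\dots,x^n\sim\pd$ and write $\pr$ for their empirical measure. Our rate is
\[
r_n:=\begin{cases}n^{-s/k},&s<k,\\ n^{-1}\log^{k+1}(en),&s\ge k.\end{cases}
\]
A \emph{reference fit} in a family $\mathfrak N\subset\mathfrak M$ is a set $\hat\M\in\mathfrak N$ with $e(\pr,\hat\M)\le\inf_{\M\in\mathfrak N}e(\pr,\M)+1/n$. The functions $\ell_\M$ form a separable set under locally uniform convergence, so we may and do choose $\hat\M$ measurably from a countable subfamily.

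\section{Framework}

We first determine what the measurements say about a distribution when a suitable manifold is given. We then show that the reference samples identify such a manifold, and combine the two facts.

\subsection{Recovery near a Known Manifold}

Our first step is to see that the noise does not matter at the population level.

\begin{lemma}[Noiseless measurement distribution]\label{lem:noise}
If \eqref{eq:problem} is realizable, then $(\theta_*,\eta_*,\zeta_*)$ is a minimizer. If in addition either $\pd$ is light-tailed or (H3) holds, then every minimizer satisfies $\A_\sharp p_{\hat\theta}=\A_\sharp\pd$.
\end{lemma}

\begin{proof}
By Jensen's inequality,
\[
\mathcal L_{\mathrm{VLB}}(\theta,\eta)\le\E\log\qd(y)-D_{\mathrm{KL}}(\qd\,\|\,\A_\sharp p_\theta*\pn),
\]
and $(\theta_*,\eta_*)$ attains the value $\E\log\qd(y)$. This proves the first claim and shows that $\A_\sharp p_{\hat\theta}*\pn=\qd$ for every minimizer. Hence the characteristic functions of $\A_\sharp p_{\hat\theta}$ and $\A_\sharp\pd$ agree wherever that of the noise is nonzero. Under (H3) this set is dense, and continuity gives the claim.

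In general the set contains a neighborhood of $0$. Suppose that $\pd$ is light-tailed. Then both characteristic functions are smooth near $0$, so corresponding one-dimensional marginals have the same finite moments. A law on $\R$ whose moment generating function is finite near $0$ is determined by its moments. The Cram\'er--Wold theorem finishes the proof.
\end{proof}

Next, we construct one reconstruction map that handles both deviations from the manifold and errors in the measurements.

\begin{lemma}[Reconstruction map]\label{lem:lift}
If $\kappa(\M)\le\kappa<\infty$, there is a $(\kappa/\|\A\|)$-Lipschitz map $T_\M:\R^m\to\R^d$ with
\[
\|T_\M(\A x)-x\|\le\kappa\,\ell_\M(x)\quad\text{for all }x\in\R^d.
\]
Consequently, for all distributions $p$ on $\R^d$ and $\nu$ on $\R^m$,
\begin{equation}\label{eq:lift}
W_1\bigl((T_\M)_\sharp\nu,p\bigr)\le\kappa\,e(p,\M)+\frac{\kappa}{\|\A\|}W_1(\nu,\A_\sharp p),
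\end{equation}
and whenever $\A_\sharp p'=\A_\sharp p$,
\begin{equation}\label{eq:two}
W_1(p',p)\le\kappa\bigl(e(p',\M)+e(p,\M)\bigr).
\end{equation}
\end{lemma}

\begin{proof}
Let $\mathbf B:=\A/\|\A\|$, $\mathbf S:=(\mathbf I-\mathbf B^\top\mathbf B)^{1/2}$ and $\Lambda:=\sqrt{\kappa^2-1}$. Then $\|\mathbf Bv\|^2+\|\mathbf Sv\|^2=\|v\|^2$ for all $v$, so $\|\mathbf Sv\|\le\Lambda\|\mathbf Bv\|$ for $v\in\M-\M$. Thus $\mathbf Bz\mapsto\mathbf Sz$ is well defined and $\Lambda$-Lipschitz on $\mathbf B\M$. By Kirszbraun's theorem it extends to a $\Lambda$-Lipschitz map $g:\R^m\to\R^d$. Define
\[
T_\M(y):=\mathbf B^\top y'+\mathbf Sg(y'),\qquad y':=y/\|\A\|.
\]
The matrix $[\mathbf B^\top\ \mathbf S]$ has orthonormal rows and $y'\mapsto(y',g(y'))$ is $\kappa$-Lipschitz, which gives the Lipschitz bound.

We have $T_\M(\A x)-x=\mathbf S(g(\mathbf Bx)-\mathbf Sx)$ and $\|\mathbf S\|\le1$. For any $z\in\M$, the identity $g(\mathbf Bz)=\mathbf Sz$ and Cauchy--Schwarz therefore give
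\[
\|T_\M(\A x)-x\|\le\Lambda\|\mathbf B(x-z)\|+\|\mathbf S(x-z)\|\le\kappa\|x-z\|.
\]
Coupling $x$ with $T_\M(\A x)$ yields $W_1((T_\M)_\sharp\A_\sharp p,p)\le\kappa\,e(p,\M)$. Both \eqref{eq:lift} and \eqref{eq:two} now follow from the triangle inequality.
\end{proof}

This already gives the optimal form of \eqref{eq:old}.

\begin{proposition}[Sharp recoverability without reference data]\label{prop:sharp}
Let \eqref{eq:problem} be realizable and let $\kappa=\|\A\|/\sqrt{1-\delta}$. Every minimizer satisfying (H1)--(H3) has
\[
W_1(p_{\hat\theta},\pd)\le2\kappa\omega.
\]
This bound cannot be lowered for any $\kappa\ge1$, $\delta\in(0,1)$ and $\omega>0$. Without (H2), the error of a minimizer can be arbitrarily large.
\end{proposition}

\begin{proof}
The bound follows from Lemma~\ref{lem:noise} and \eqref{eq:two} with $\M=\M_{\hat\zeta}$.

For sharpness, take $d=2$, Gaussian noise, and $\A=\sqrt{1-\delta}\,[1\ \ \Lambda]$ with $\Lambda=\sqrt{\kappa^2-1}$. For $0<\omega'<\omega$, the vector $b:=\omega'(-\Lambda,1)$ lies in $\ker\A$ and has norm $\kappa\omega'$. For small $\tau>0$, set
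\[
\varphi_\pm^{-1}(z):=(z_1/\tau,\ \tau z_2)\pm b,\qquad\varphi_\zeta^{-1}(z):=(z_1/\tau,\ (1+\tau)z_2).
\]
Then $D_\zeta\circ E_\zeta$ is the orthogonal projection onto the first axis, on which the RIP holds with constant $\delta$. Moreover,
\[
\varphi_\zeta(\varphi_\pm^{-1}(x))-x=\Bigl(\pm\tau b_1,\ \frac{\pm\omega'-x_2}{1+\tau}\Bigr),
\]
and $x_2\sim\mathcal N(\pm\omega',\tau^2)$ under the prior $p_\pm$. The left side of the constraint is thus at most $\omega'+\tau(2+\kappa\omega')$, so both priors are feasible with $\zeta$ when $\tau$ is small. They have the same measurement distribution. If $\pd=p_+$ and both priors are paired with their exact Gaussian posteriors, then $p_-$ belongs to a minimizer satisfying (H1)--(H3). Its error is $2\|b\|=2\kappa\omega'$, and $\omega'<\omega$ was arbitrary.

Finally, use $z\mapsto(z_1/\tau,\tau z_2)+tb$ for both $\varphi_\theta^{-1}$ and $\varphi_\zeta^{-1}$. For every $t\in\R$ this gives a minimizer satisfying (H1) and (H3), with error $|t-1|\,\|b\|$.
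\end{proof}

\subsection{Identifying the Manifold from Reference Data}

To dispense with (H2), we need to bound $e(\pd,\M)$ by the observable quantity $e(\pr,\M)$, uniformly over $\mathfrak M$. We use two auxiliary lemmas. The first treats each level set of a loss function at its own resolution.

\begin{lemma}[Comparison by level sets]\label{lem:levels}
Let $\mathcal F$ be a class of measurable functions $\R^d\to[0,b]$ that vanish outside a Borel set $S$. Suppose that for each $t\in(0,b]$ it has a $t$-net in the supremum norm of size at most $e^{H(t)}$, where $H\ge1$ is nonincreasing, and let $\epsilon\in(0,1/3)$.

Then there is a random variable $U\ge0$ such that $(1-3\epsilon)\int f\,d\pd\le\int f\,d\pr+U$ for all $f\in\mathcal F$, and
\[
\E U\le\int_0^b\min\Bigl\{\pd(S),\ \frac{2H(\epsilon t/2)}{\epsilon n}\Bigr\}\,dt.
\]
\end{lemma}

\begin{proof}
For a Borel set $V$, put $X(V):=(1-\epsilon)\pd(V)-\pr(V)$. The variable $n\pr(V)$ is binomial and $1-e^{-\epsilon}\ge\epsilon(1-\epsilon)$, so $\E e^{\epsilon nX(V)}\le1$. For $t\in[2^i,2^{i+1})$ with $t\le b$, let $g$ range over a fixed $\epsilon2^i$-net and set
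\[
U_t:=\max_g\bigl[X(S\cap\{g>t\})\bigr]_+.
\]
Then $U_t\le\pd(S)$ and $\E e^{\epsilon nU_t}\le1+e^{H(\epsilon t/2)}$. By Jensen's inequality, $\E U_t$ is at most the integrand in the statement.

If $\|f-g\|_\infty\le\epsilon t$, then $\{f>(1+\epsilon)t\}\subset S\cap\{g>t\}\subset\{f>(1-\epsilon)t\}$. Hence every $f\in\mathcal F$ satisfies
\[
(1-\epsilon)\,\pd\bigl(f>(1+\epsilon)t\bigr)\le\pr\bigl(f>(1-\epsilon)t\bigr)+U_t.
\]
Integrate over $t\in(0,b)$, multiply by $1-\epsilon$, and use $(1-\epsilon)^2/(1+\epsilon)\ge1-3\epsilon$. This proves the claim with $U:=\int_0^bU_t\,dt$.
\end{proof}

The entropy of $\mathfrak M$ grows with $d$, so we will apply Lemma~\ref{lem:levels} after a random projection. The second lemma describes the effect of this projection on nearest points. It is proved in Appendix~\ref{app:gauss}, and will be used again in Section~\ref{sec:gauss}.

\begin{lemma}[Nearest points under Gaussian maps]\label{lem:gauss}
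Let $\G\in\R^{q\times d}$ have independent $\mathcal N(0,1/q)$ entries, with $q\ge k+1$. Fix $\M\in\mathfrak M$, $x\in\R^d$, and a point $z_0\in\M$ nearest to $x$. Set $\ell:=\ell_\M(x)$ and
\[
Y:=\sup\bigl\{\|z-x\|:\ z\in\M,\ \|\G(z-x)\|\le\|\G(z_0-x)\|\bigr\}.
\]
\begin{itemize}
\item[(a)] There is $t_0=t_0(k,L)\ge4$ with $\PP(Y>tr)\le(t_0/t)^{q-k}$ for all $t>0$ and all positive $r\ge\ell$.
\item[(b)] If $q\ge k+2$, then $\E Y\le(1+C/\sqrt q)\,\ell$ and $\E[\ell-\dist(\G x,\G\M)]_+\le C\ell/\sqrt q$.
\end{itemize}
\end{lemma}

\begin{proposition}[Reference vs population error]\label{prop:ref}
Let $\pd$ be light-tailed and let $\gamma\in(0,1)$. There is a function $Z\ge0$ of the reference samples with $\E Z\le C_\gamma r_n$ such that
\begin{equation}\label{eq:uniform}
e(\pd,\M)\le(1+\gamma)\,e(\pr,\M)+Z\quad\text{for all }\M\in\mathfrak M.
\end{equation}
In particular, a reference fit in a deterministic family $\mathfrak N\subset\mathfrak M$ satisfies
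\begin{equation}\label{eq:fit}
\E\,e(\pd,\hat\M)\le(1+\gamma)\inf_{\M\in\mathfrak N}e(\pd,\M)+C_\gamma r_n.
\end{equation}
\end{proposition}

\begin{proof}
Let $\epsilon:=\gamma/10$, and fix $q\ge k+2$ so that $C/\sqrt q\le\epsilon$ in Lemma~\ref{lem:gauss}(b). Let $\G$ be as in that lemma, independent of the samples. Split $\R^d$ into $S_0:=B(0,1)$ and the shells $S_j:=B(0,2^j)\setminus B(0,2^{j-1})$. With $\rho_j:=2^j$, the tail condition gives $\pi_j:=\pd(S_j)\le2e^{-\rho_j/(2L)}$. For now fix $j$, and write $\rho=\rho_j$ and $b:=2L\rho$.

First, we place the projected decoders in a class of small entropy. Let $Q:=[-1,1]^k$. For $\M\in\mathfrak M$ with decoder $D$, define $F_\M:Q\to\R^q$ by $F_\M(u):=\G D(2Lb\,u)$, where $D$ ignores surplus coordinates if $k'<k$. The weak partial derivatives of $u\mapsto D(2Lb\,u)$ of orders $0,\dots,s$ have norm at most $C\rho^s$ on $Q$. Since $\E\|\G v\|^{2k}\le C\|v\|^{2k}$, Fubini's theorem gives
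\[
\E_\G\|F_\M\|_{W^{s,2k}(Q)}^{2k}\le C\rho^{2ks}.
\]
By Markov's inequality there is a ball $\mathcal B\subset W^{s,2k}(Q;\R^q)$ of radius $C_\gamma\rho^s$ such that, for each $\M$, the event $\Omega_\M:=\{F_\M\in\mathcal B\}$ has probability at least $1-\epsilon$.

The Birman--Solomyak theorem \cite{BS} states that if $sa>k$, the unit ball of $W^{s,a}(Q)$ has a $t$-net in the supremum norm of logarithmic size $O(t^{-k/s})$. Applied to each coordinate, it gives $t$-nets of $\mathcal B$ of logarithmic size at most $H(t):=C_\gamma\rho^kt^{-k/s}$. After enlarging the constant, $H\ge1$ on $(0,b]$.

Next, for $F\in\mathcal B$ consider
\[
f_F(x):=\mathbf 1_{S_j}(x)\min\{b,\ \dist(\G x,F(Q))\}.
\]
As $\|f_F-f_{F'}\|_\infty\le\|F-F'\|_\infty$, Lemma~\ref{lem:levels} applies for each fixed $\G$ and provides a variable $U_j$. It is jointly measurable in $\G$ and the samples, because the nets of $\mathcal B$ do not depend on $\G$. For every $\M$,
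\begin{equation}\label{eq:fixedG}
(1-3\epsilon)\,\mathbf 1_{\Omega_\M}\int f_{F_\M}\,d\pd\le\int f_{F_\M}\,d\pr+U_j.
\end{equation}

We now average over $\G$. Let $x\in S_j$ have nearest point $z_0\in\M$. By \eqref{eq:nearest}, $\ell_\M(x)\le b$ and $\G z_0\in F_\M(Q)\subset\G\M$. Therefore
\[
\ell_\M(x)-[\ell_\M(x)-\dist(\G x,\G\M)]_+\le f_{F_\M}(x)\le\|\G(x-z_0)\|.
\]
It follows that $\E_\G f_{F_\M}(x)\le\ell_\M(x)$ and, by Lemma~\ref{lem:gauss}(b), that $\E_\G[\mathbf 1_{\Omega_\M}f_{F_\M}(x)]\ge(1-2\epsilon)\ell_\M(x)$. So \eqref{eq:fixedG} yields
\[
(1-5\epsilon)\int_{S_j}\ell_\M\,d\pd\le\int_{S_j}\ell_\M\,d\pr+\E_\G U_j.
\]
The last term does not depend on $\M$. Summing over $j$ and using $(1-5\epsilon)^{-1}\le1+\gamma$ gives \eqref{eq:uniform} with $Z:=2\sum_j\E_\G U_j$, where
\[
\E Z\le C_\gamma\sum_jI_j,\qquad I_j:=\int_0^{2L\rho_j}\min\bigl\{\pi_j,\ \rho_j^kt^{-k/s}/n\bigr\}\,dt.
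\]

If $s<k$, extending the integral to $(0,\infty)$ gives $I_j\le\frac{k}{k-s}\rho_j^s\pi_j^{1-s/k}n^{-s/k}$, and the sum is at most $Cn^{-s/k}$. If $s\ge k$, splitting the integral at $1/n$ and $1$ gives $I_j\le C\rho_j^k(\log(en)+\rho_j)/n$. The terms with $\rho_j\le4L\log(en)$ thus contribute at most $Cr_n$. The others contribute at most $C/n$, since $I_j\le2L\rho_j\pi_j$.

Finally, \eqref{eq:fit} follows from \eqref{eq:uniform}, because $\E\,e(\pr,\hat\M)\le e(\pd,\M)+1/n$ for every $\M\in\mathfrak N$.
\end{proof}

\subsection{Joint Recovery of the Manifold and the Distribution}

We can now state the recoverability theorem. Its first part applies to all minimizers of the unchanged problem \eqref{eq:problem} at once, and replaces (H2) by an observable quantity. Its second part makes no assumption about the outcome of the optimization.

\begin{theorem}[Recoverability with reference data]\label{thm:main}
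Assume that \eqref{eq:problem} is realizable, that $\pd$ is light-tailed, and that all $\M_\zeta$ belong to $\mathfrak M$. Let the noise density be arbitrary, and let $\gamma\in(0,1)$.
\begin{itemize}
\item[(i)] There is $Z\ge0$ with $\E Z\le C_\gamma r_n$ such that every minimizer with $\kappa(\M_{\hat\zeta})<\infty$ satisfies
\[
W_1(p_{\hat\theta},\pd)\le\kappa(\M_{\hat\zeta})\bigl(\omega+(1+\gamma)\,e(\pr,\M_{\hat\zeta})+Z\bigr).
\]
\item[(ii)] Suppose that $\kappa(\M_{\zeta_*})\le\kappa<\infty$. Among the minimizers with $\kappa(\M_\zeta)\le\kappa$, select one whose manifold $\hat\M$ is a reference fit in the family of their manifolds. Let $\tilde p:=(T_{\hat\M}\circ\A)_\sharp p_{\hat\theta}$. Then
\begin{align}
\E\,e(\pd,\hat\M)&\le(1+\gamma)\,\omega+C_\gamma r_n,\label{eq:m1}\\
\E\,W_1(p_{\hat\theta},\pd)&\le(2+\gamma)\,\kappa\omega+C_\gamma\kappa r_n,\label{eq:m2}\\
\E\,W_1(\tilde p,\pd)&\le(1+\gamma)\,\kappa\omega+C_\gamma\kappa r_n.\label{eq:m3}
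\end{align}
\end{itemize}
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:noise}, every minimizer has $\A_\sharp p_{\hat\theta}=\A_\sharp\pd$. Feasibility and \eqref{eq:two} give
\begin{equation}\label{eq:basic}
W_1(p_{\hat\theta},\pd)\le\kappa(\M_{\hat\zeta})\bigl(\omega+e(\pd,\M_{\hat\zeta})\bigr),
\end{equation}
and (i) follows from \eqref{eq:uniform}.

The family in (ii) does not depend on the reference samples, and it contains $\M_{\zeta_*}$ by Lemma~\ref{lem:noise}. Since $e(\pd,\M_{\zeta_*})\le\omega$, the bound \eqref{eq:fit} gives \eqref{eq:m1}. Substituting \eqref{eq:m1} into \eqref{eq:basic} gives \eqref{eq:m2}. Substituting it into \eqref{eq:lift}, with $\nu=\A_\sharp p_{\hat\theta}$, gives \eqref{eq:m3}.
\end{proof}

Thus the closeness of the data to the learned manifold, which (H2) assumed, is now the conclusion \eqref{eq:m1}. The reference samples may be reused to choose the manifold because \eqref{eq:uniform} is uniform.

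\paragraph{Misspecification and Finitely Many Measurements}
Realizability was used only to obtain $\A_\sharp\pd$. Any estimate of this distribution can take its place, for instance $\A_\sharp p_\theta$ for a misspecified or imperfectly trained flow.

For empirical measures we use the following bound. If $k\ge3$, $p$ is light-tailed, and $e(p,\M)\le\omega$ for some $\M\in\mathfrak M$, then the empirical measure $p_N$ of $N$ samples satisfies
\begin{equation}\label{eq:emp}
\E\,W_1(p_N,p)\le2\omega+CN^{-1/k}.
\end{equation}
Indeed, moving both measures to nearest points on $\M$ costs at most $2\omega$ in expectation. By \eqref{eq:nearest}, the latent coordinates of these points have second moment at most $C$. For a law on $\R^k$, $k\ge3$, with such a second moment, the expected empirical $W_1$ error is at most $CN^{-1/k}$ \cite[Thm.~1]{FG}. Applying the $L$-Lipschitz decoder gives \eqref{eq:emp}.

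\begin{corollary}[Recovery without realizability]\label{cor:finite}
Let $\pd$ be light-tailed, and let $\mathfrak N\subset\mathfrak M$ be a deterministic family with $\kappa(\M)\le\kappa$ for all its members. Suppose that one member has $e(\pd,\M)\le\omega$, and let $\hat\M$ be a reference fit in $\mathfrak N$.

Then, for every random distribution $\hat\nu$ on $\R^m$,
\[
\E\,W_1\bigl((T_{\hat\M})_\sharp\hat\nu,\pd\bigr)\le(1+\gamma)\kappa\omega+C_\gamma\kappa r_n+\frac{\kappa}{\|\A\|}\,\E\,W_1(\hat\nu,\A_\sharp\pd).
\]
If $k\ge3$ and $\hat\nu$ is the empirical measure of $N$ corrupted samples, the expected error is at most
\[
C\kappa\bigl(\omega+r_n+N^{-1/k}+\E\|\mathbf n\|/\|\A\|\bigr).
\]
\end{corollary}

\begin{proof}
The first bound combines \eqref{eq:lift} and \eqref{eq:fit}. For the second, \eqref{eq:emp} gives $\E W_1(\hat\nu,\A_\sharp\pd)\le\E\|\mathbf n\|+\|\A\|(2\omega+CN^{-1/k})$.
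\end{proof}

For $s<k$ and small noise, $n=N^{1/s}$ clean samples therefore give the rate $N^{-1/k}$ that one would have if all $N$ samples were clean. For decoders with a Lipschitz Jacobian, this is $n=\sqrt N$.

\section{Recovery without Restricted Isometry}\label{sec:gauss}

When the operator is random, it only has to separate a typical signal from the rest of the manifold. It need not be injective on the manifold. To make use of this, we fit the manifold without looking at $\A$.

Let $\mathfrak N\subset\mathfrak M$ be a deterministic family, such as the family of all $\M_\zeta$, and let $\hat\M$ be a reference fit in it. Define $T(y)$ by measurably choosing a minimizer of $\|\A z-y\|$ over $z\in\hat\M$ and projecting it onto $B(0,n)$. If there is no minimizer, set $T(y):=0$. Up to the projection, this is the least squares reconstruction with a decoder prior from \cite[Sec.~4.1]{DL}. Our estimate is
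\[
\tilde p:=T_\sharp(\A_\sharp\pd).
\]
If \eqref{eq:problem} is realizable, Lemma~\ref{lem:noise} shows that $\tilde p=(T\circ\A)_\sharp p_{\hat\theta}$ for \emph{every} minimizer, whatever the noise.

\begin{theorem}[Recoverability from $k+1$ measurements]\label{thm:gauss}
Fix a light-tailed $\pd$ with $e(\pd,\M)\le\omega$ for some $\M\in\mathfrak N$. Let $\A$ have independent $\mathcal N(0,1/m)$ entries, independent of the reference samples.

Then, with the expectation taken over $\A$ and the samples,
\[
\E\,W_1(\tilde p,\pd)\le\begin{cases}(1+\gamma)(1+C/\sqrt m)\,\omega+C_\gamma r_n,&m\ge k+2,\\[2pt] C(\omega+r_n)\log(en),&m=k+1.\end{cases}
\]
\end{theorem}

\begin{proof}
Condition on the reference samples, fix $x$, and let $Y$ be as in Lemma~\ref{lem:gauss} with $\G=\A$ and $\M=\hat\M$. By part (a), $Y<\infty$ almost surely. The set that defines $Y$ is then compact, so $\|\A z-\A x\|$ has a minimizer over $\hat\M$, and every minimizer is within $Y$ of $x$. Projection onto a ball is $1$-Lipschitz, so
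\[
\|T(\A x)-x\|\le\min\{Y,2n\}+(\|x\|-n)_+.
\]
The last term has mean at most $2Le^{-n/L}\le C/n$ under $\pd$.

If $m\ge k+2$, part (b) gives $\E_\A Y\le(1+C/\sqrt m)\ell_{\hat\M}(x)$. If $m=k+1$, part (a) with $r:=\ell_{\hat\M}(x)+1/n$ gives
\[
\E_\A\min\{Y,2n\}\le\frac1n+\int_{1/n}^{2n}\frac{t_0r}{\rho}\,d\rho\le Cr\log(en).
\]
Since $W_1(\tilde p,\pd)\le\E_{x\sim\pd}\|T(\A x)-x\|$, integrating over $x$ and applying \eqref{eq:fit} proves both bounds.
\end{proof}

For such a matrix $\|\A\|$ is of order $\sqrt{d/m}$ when $m\le d$. So even when (H1)--(H3) hold, \eqref{eq:old} is at least of order $\omega\sqrt{d/m}$. In Theorem~\ref{thm:gauss} the coefficient of $\omega$ is independent of $d$, and it is arbitrarily close to $1$ for large $m$.

\section{Optimality of the Recovery Guarantees}

We now allow arbitrary estimators $\hat p$ based on $\A$, the exact distribution $\A_\sharp p$, and $n$ clean samples from $p$. Corrupted samples can be simulated from this information, and our arguments allow randomized estimators. The lower bounds therefore hold for any noise and any number of corrupted samples.

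Let $\mathcal P(\omega)$ be the set of light-tailed $p$ with $e(p,\M)\le\omega$ for some $\M\in\mathfrak M$. For the masking operator $\A=[\mathbf I_m\ \mathbf 0]$, let $\mathcal P(\omega,\kappa)$ be the subset for which $\M$ can be chosen with $\kappa(\M)\le\kappa$. Define
\[
R_{\mathrm{mask}}:=\inf_{\hat p}\sup_{p\in\mathcal P(\omega,\kappa)}\E\,W_1(\hat p,p),\qquad
R_{\mathrm{Gauss}}:=\inf_{\hat p}\sup_{p\in\mathcal P(\omega)}\E\,W_1(\hat p,p),
\]
where in the second risk $\A$ is Gaussian and is included in the expectation. All our lower bounds come from altering atoms that the reference samples have missed.

\begin{lemma}[Unobserved atoms]\label{lem:atoms}
Let $\A$ be fixed or random, and let $J\ge n$. Suppose that, given $\A$, the pairs $(x_j,x_j')$, $j\le J$, are independent, each pair is exchangeable, and $\A x_j=\A x_j'$. Suppose also that $(x_j)_{j\le J}$ is independent of $\A$, and that $p:=\frac1J\sum_j\delta_{x_j}$ lies in a class $\mathcal P$ almost surely.

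Then the minimax risk over $\mathcal P$ is at least
\[
\frac12\Bigl(1-\frac nJ\Bigr)\min_j\E\,\Delta_j,\qquad\Delta_j:=\min_i\|x_j'-x_i\|.
\]
\end{lemma}

\begin{proof}
Generate the clean samples by drawing $n$ independent uniform indices. Let $p'$ be obtained from $p$ by replacing $x_j$ with $x_j'$ at every index that was not drawn. Swapping $x_j$ and $x_j'$ at these indices preserves the joint law, exchanges $p$ and $p'$, and leaves the input of the estimator unchanged. Hence
\[
2\,\E W_1(\hat p,p)=\E W_1(\hat p,p)+\E W_1(\hat p,p')\ge\E W_1(p,p').
\]
Any coupling moves a replaced atom $x'_j$ by at least $\Delta_j$. Each index is missed with probability at least $1-n/J$, independently of the atoms. This bounds the average risk, and so also the worst-case risk.
\end{proof}

\begin{theorem}[Minimax recoverability]\label{thm:minimax}
Let $k\ge3$, $s<k$, $\omega\in[0,1]$, and $d\ge k+\max\{2m,8\log(4n)\}$. The following hold, with implied constants depending only on $(k,s,L)$.
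\begin{itemize}
\item[(i)] For $m\ge k$ and $\kappa\ge2$,
\[
R_{\mathrm{mask}}\asymp\min\bigl\{\kappa(\omega+n^{-s/k}),\ \omega+n^{-1/k}\bigr\}.
\]
Moreover, $R_{\mathrm{mask}}/(\kappa\omega)\to1$ whenever $\omega n^{s/k}\to\infty$ and $\kappa\omega n^{1/k}\to0$.
\item[(ii)] For Gaussian operators,
\[
R_{\mathrm{Gauss}}\asymp\begin{cases}\omega+n^{-1/k},&m\le k,\\ \omega+n^{-s/k},&m\ge k+2.\end{cases}
\]
For $m=k+1$, the second rate holds up to a factor $\log(en)$ in the upper bound.
\end{itemize}
\end{theorem}

\begin{proof}
The estimator $\pr$ has risk at most $2\omega+Cn^{-1/k}$ by \eqref{eq:emp}. The other upper bounds are Corollary~\ref{cor:finite}, with $\hat\nu=\A_\sharp p$ and $\mathfrak N=\{\M\in\mathfrak M:\kappa(\M)\le\kappa\}$, and Theorem~\ref{thm:gauss}, with $\mathfrak N=\mathfrak M$.

For the lower bounds we use Lemma~\ref{lem:atoms}. All atoms below lie in $B(0,5/4)$, so the tail condition holds because $L\ge2$. Given $\gamma\in(0,1)$, divide $[0,k^{-1/2}]^k$ into $J:=\lceil(n/\gamma)^{1/k}\rceil^k$ cubes with centers $u_j$ and side $h\asymp(\gamma/n)^{1/k}$. Fix a smooth radial $\psi:\R^k\to[0,1]$ that equals $1$ on $B(0,1/4)$ and vanishes outside $B(0,1/3)$. For a linear isometry $\mathbf V:\R^k\to\R^d$ and unit vectors $w_j$ orthogonal to its range, consider
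\begin{equation}\label{eq:bumps}
D(u):=\mathbf Vu+\beta\sum_j\psi\Bigl(\frac{u-u_j}{h}\Bigr)w_j.
\end{equation}
The bumps have disjoint supports, so the derivatives of order $i\le s$ of the second term are at most $C\beta h^{-i}$. Hence the range $\M$ of $D$ belongs to $\mathfrak M$ when $0\le\beta\le c_0h^s$, for a small constant $c_0\le1/4$. Below, $\gamma=1/2$ unless stated otherwise, and $\mathbf e_i$ are the coordinate vectors.

\emph{Tilted planes.} Let $\A$ be the masking operator. For $a\in(0,1]$ put
\[
v:=a\mathbf e_1+\sqrt{1-a^2}\,\mathbf e_d,\qquad w:=-\sqrt{1-a^2}\,\mathbf e_1+a\mathbf e_d,\qquad\mathbf V:=[v,\mathbf e_2,\dots,\mathbf e_k].
\]
Then $\|\A\mathbf Vu\|\ge a\|u\|$ and $\mathbf e_d=\sqrt{1-a^2}\,v+aw\in\ker\A$. For independent uniform signs $\sigma_j$ and $0\le\lambda\le h/4$, take
\[
w_j:=\sigma_jw,\qquad x_j:=\mathbf Vu_j+\sigma_j\lambda\mathbf e_d,\qquad x_j':=\mathbf Vu_j-\sigma_j\lambda\mathbf e_d.
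\]
We have $\Delta_j=2\lambda$. Evaluating $D$ at $u_j+\sigma_j\lambda\sqrt{1-a^2}\,\mathbf e_1$, where the $j$th bump equals $1$, shows that $\ell_\M(x_j)\le|a\lambda-\beta|$.

The choice $a=1/\kappa$, $\beta=0$, $\lambda=\min\{\kappa\omega,h/4\}$ puts $p$ in $\mathcal P(\omega,\kappa)$. So for every $\gamma\in(0,1)$,
\begin{equation}\label{eq:l1}
R_{\mathrm{mask}}\ge(1-\gamma)\min\{\kappa\omega,\ c(\gamma/n)^{1/k}\}.
\end{equation}
Now choose $a=2/\kappa$, $\beta=c_0\min\{h^s,h/\kappa\}$ and $\lambda=\beta/a\le h/4$, so that the atoms lie on $\M$. For small $c_0$, the second term of \eqref{eq:bumps} is $1/(2\kappa)$-Lipschitz. Then $D$ is $5/4$-Lipschitz and $\A D$ has lower Lipschitz constant at least $3/(2\kappa)$, so $\kappa(\M)\le\kappa$. This gives
\begin{equation}\label{eq:l2}
R_{\mathrm{mask}}\ge c\min\{\kappa n^{-s/k},\ n^{-1/k}\}.
\end{equation}

\emph{Random normal directions.} Let $\A$ be either operator and let $\mathbf V:=[\mathbf e_1,\dots,\mathbf e_k]$. Draw the $w_j$ independently and uniformly from the unit sphere of $\mathcal H:=\operatorname{range}(\mathbf V)^\perp$. Let $\mathbf P$ be the orthogonal projector onto $\mathcal H\cap\ker\A$, and set $w_j':=w_j-2\mathbf Pw_j$. This reflection makes $(w_j,w_j')$ exchangeable with $\A w_j=\A w_j'$. Also,
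\[
\E\|\mathbf Pw_j\|\ge\E\|\mathbf Pw_j\|^2\ge\frac{d-k-m}{d-k}\ge\frac12.
\]
With $\beta=c_0h^s$, the atoms $x_j:=\mathbf Vu_j+\beta w_j$ lie on $\M$. For $x_j':=\mathbf Vu_j+\beta w_j'$ we have $\Delta_j=2\beta\|\mathbf Pw_j\|$, so
\begin{equation}\label{eq:l3}
R_{\mathrm{Gauss}}\ge cn^{-s/k}.
\end{equation}
Next take $J=2n$, $x_j:=\omega w_j$ and $x_j':=\omega w_j'$. These atoms are within $\omega$ of $\operatorname{range}(\mathbf V)$, which has restricted condition number $1$ in case (i). Given $\A$ and $w_j$, the spherical cap bound shows that $\langle w_j',w_i\rangle>1/2$ for some $i\ne j$ with probability at most $2ne^{-(d-k)/8}\le1/2$. Outside this event, $\Delta_j\ge\omega\|\mathbf Pw_j\|$. Hence $\E\Delta_j\ge\omega/4$, and
\begin{equation}\label{eq:l4}
R_{\mathrm{mask}}\ge\omega/16,\qquad R_{\mathrm{Gauss}}\ge\omega/16.
\end{equation}

\emph{A fold.} Let $\A$ be Gaussian with $m\le k$. An estimator may ignore rows of $\A$, so it suffices to treat $m=k$. Let $D(u):=(u,c_0\psi(u),0,\dots,0)$, and let $\mu$ be the image under $D$ of the uniform distribution on $B(0,1)$. Then $\mu(B(x,\rho))\le\rho^k$ for all $x$ and $\rho$. With $J=2n$, draw the $x_j$ independently from $\mu$, and let $x_j'$ be a conditionally independent copy of $x_j$ given $(\A,\A x_j)$. Only the first $k+1$ columns of $\A$ matter, so this construction does not depend on $d$.

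We claim that $\PP(x_j'\ne x_j)>0$. Choose $t\in(1/4,1/3)$ with $\partial_1\psi(t\mathbf e_1)\ne0$, and let $\A_0$ be the coordinate projection with $\A_0D(u)=(c_0\psi(u),u_2,\dots,u_k)$. The map $\A_0D$ takes the same value at $\pm t\mathbf e_1$ and has an invertible derivative at both points. By the inverse function theorem, for all $\A$ near $\A_0$ the map $\A D$ sends two disjoint open subsets of $B(0,1)$ diffeomorphically onto one open set. Over almost every point of that set, the conditional law of $x_j$ charges both pieces. This proves the claim.

So there is a constant $c_1>0$ with $\PP(\|x_j'-x_j\|\ge c_1)\ge2c_1$. The other atoms are independent of $x_j'$, so one of them is within $(c_1/J)^{1/k}$ of $x_j'$ with probability at most $c_1$. Thus $\E\Delta_j\ge c_1\min\{c_1,(c_1/J)^{1/k}\}$, and
\begin{equation}\label{eq:l5}
R_{\mathrm{Gauss}}\ge cn^{-1/k}\quad\text{for }m\le k.
\end{equation}

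Part (ii) follows from \eqref{eq:l3}--\eqref{eq:l5}. The rate in (i) is at most
\[
\omega+\min\{\kappa\omega,n^{-1/k}\}+\min\{\kappa n^{-s/k},n^{-1/k}\},
\]
so its lower bound follows from \eqref{eq:l1}, \eqref{eq:l2} and \eqref{eq:l4}. In the stated limit, \eqref{eq:l1} and Corollary~\ref{cor:finite} confine the limit points of $R_{\mathrm{mask}}/(\kappa\omega)$ to $[1-\gamma,1+\gamma]$ for every $\gamma$, which proves the last claim.
\end{proof}

\section{Conclusion}

We have shown that reference samples replace the assumption that Riemannian AmbientFlow learns the right manifold, and we have determined how the error depends on their number. The clean samples locate the manifold at the rate $n^{-s/k}$, and the measurements determine how mass is distributed along it. For random operators, $k+1$ measurements per signal are necessary and sufficient for this gain over the clean samples alone. We close with the limits of these results.

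\paragraph{The Geometric Setting}
Theorems~\ref{thm:main} and~\ref{thm:gauss} need uniform regularity of the decoders and light tails, which \eqref{eq:old} does not. We have not optimized the dependence of the constants on $k$. The lower bounds concern all distributions near a regular manifold, and a narrower model can admit faster rates. For instance, a fixed $\tanh$ architecture with weights in a compact set allows $s\ge k$, for which $r_n$ is $1/n$ up to logarithms.

\paragraph{The Corruption Setting}
The sharp rates use the exact measurement distribution. With $N$ samples and Gaussian noise of fixed size, the last term in Corollary~\ref{cor:finite} is a deconvolution error, which in the worst case decays only logarithmically in $N$ \cite{DM}. It remains open whether the logarithm at $m=k+1$ is needed. Finally, like \eqref{eq:old}, our guarantees concern global optimizers and do not address how to compute them.

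\appendix

\section{Proof of Lemma~\ref{lem:gauss}}\label{app:gauss}

We start with a uniform estimate on balls. The preimage of $\M\cap B(y,R)$ under the decoder has diameter at most $2LR$. By comparing volumes in the latent space, every subset of $\M\cap B(y,R)$ contains a $\rho$-net of size at most $(5L^2R/\rho)^k$, for $0<\rho\le R$. Dudley's entropy integral then bounds the Gaussian width $w(\mathcal K)$ of
\[
\mathcal K:=\{0\}\cup\{z-y:z\in\M\cap B(y,R)\}
\]
by $CR$. The matrix deviation inequality \cite{LMPV} states that for $0\in\mathcal K\subset B(0,R)$ and $a\ge0$, with probability at least $1-2e^{-a^2}$,
\[
\sup_{v\in\mathcal K}\bigl|\|\G v\|-\|v\|\bigr|\le C\,\frac{w(\mathcal K)+aR}{\sqrt q}.
\]
Write $\xi(y,R)$ for this supremum over the set above. Integrating the tail gives
\begin{equation}\label{eq:moments}
\bigl(\E\,\xi(y,R)^a\bigr)^{1/a}\le CR\sqrt{a/q}\quad\text{for all }a\ge1.
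\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:gauss}]
For (a), call $z\in\M$ \emph{competing} if $\|\G(z-x)\|\le\|\G(z_0-x)\|$. Let $t\ge4$. The shell $\{z\in\M:tr\le\|z-x\|\le2tr\}$ contains an $r$-net of size at most $(10L^2t)^k$. Fix a point $y$ of this net, set $v:=(y-x)/\|y-x\|$, and define a seminorm on matrices by
\[
\Phi(\mathbf B):=\|\mathbf B(z_0-x)\|+\sup_{z\in\M\cap B(y,r)}\|\mathbf B(z-y)\|.
\]
The matrix $\G':=\G(\mathbf I-vv^\top)$ is independent of $\G v$. If $B(y,r)$ contains a competing point, then
\[
tr\|\G v\|\le\|\G(y-x)\|\le\Phi(\G)\le2r\|\G v\|+\Phi(\G'),
\]
and so $\|\G v\|\le2\Phi(\G')/(tr)$.

Since $r\ge\ell$, we have $\Phi(\G)\le2r+\xi(x,r)+\xi(y,r)$. As $\G'=\E[\G\,|\,\G']$, Jensen's inequality and \eqref{eq:moments} give $\E\Phi(\G')^q\le\E\Phi(\G)^q\le(Cr)^q$. The Chernoff bound for a chi-squared variable gives $\PP(\|\G v\|\le\lambda)\le(\sqrt e\,\lambda)^q$. Conditioning on $\G'$, we conclude that $B(y,r)$ contains a competing point with probability at most $(C_1/t)^q$, where $C_1=C_1(k,L)\ge1$.

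Take a union bound over the net, and sum over the shells with parameters $t,2t,4t,\dots$. Because $q\ge k+1$, this gives
\[
\PP(Y>tr)\le2(10L^2C_1)^k(C_1/t)^{q-k}\le(t_0/t)^{q-k},\qquad t_0:=2C_1(10L^2C_1)^k.
\]
For $t<4$ the bound is trivial, so (a) holds.

For (b), if $\ell=0$, then letting $r\to0$ in (a) with $tr$ fixed shows that $Y=0$ almost surely, and both claims hold. Otherwise put $R:=2t_0\ell$ and $\xi:=\xi(x,R)$. On the event $\{Y\le R\}$, every competing point $z$ satisfies
\[
\ell-\xi\le\|z-x\|-\xi\le\|\G(z-x)\|\le\|\G(z_0-x)\|\le\ell+\xi.
\]
The infimum defining $\dist(\G x,\G\M)$ may be restricted to competing points. So on this event, $Y\le\ell+2\xi$ and $\dist(\G x,\G\M)\ge\ell-\xi$. By (a) with $r=\ell$, and since $q-k\ge2$,
\[
\PP(Y>R)\le2^{k-q},\qquad\E\bigl[Y\mathbf 1_{\{Y>R\}}\bigr]\le2R\,2^{k-q}.
\]
Finally, $\E\xi\le C\ell/\sqrt q$ by \eqref{eq:moments}, and $2^{k-q}\le C/\sqrt q$. Both bounds in (b) follow.
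\end{proof}

\end{document}
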